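\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}

\title{The table maker's dilemma\\ on almost all fix-point platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A long-standing heuristic predicts that about twice the target precision suffices to round a standard function correctly. We prove it for almost all fix-point platforms with step $1/N$. Let $f$ be real analytic on a compact interval, with $f''\neq0$ and with graph not contained in a conic. If $k(N)\to\infty$, however slowly, then for all $N$ outside a set of density zero, $2\log_2N+k(N)$ bits suffice to round $f$ correctly at every argument. The mean number of hard cases per platform tends to exactly the predicted value, once points on the graph and on its rational tangents of height at most $N$ are set aside. The main step is a bound $O(Q(t+t^c+Q^{-c}))$, with $c>0$, for the number of rational points of denominator at most $Q$ within $t/Q^2$ of the graph. Nothing is claimed for a prescribed sparse sequence of platforms, such as $N=2^p$.
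\end{abstract}

\section{Introduction}
\subsection{Motivation}
Kahan \cite{Kahan} describes the \emph{table maker's dilemma} as follows:
\begin{quote}
\emph{No general way exists to predict how many extra digits will have to be carried to compute a transcendental expression and round it correctly to some preassigned number of digits.}
\end{quote}

Shilov, Anureev, Berdyshev, Kondratev and Promsky \cite{Source} propose to verify the standard functions independently of the platform. Their fix-point type may have any step $1/N$, binary or not. They verify a square root routine that takes the accuracy as a parameter, and they suggest running it in a finer internal type to get an \emph{exact}, i.e.\ correctly rounded, function.

For the square root, a short calculation shows that an accuracy of order $N^{-2}$ is enough on every platform. To carry the plan over to $\exp$, $\log$ or $\sin$, one needs a rule that says which accuracy to request. The usual heuristic treats the digits of $f(x)$ as random. There are about $N$ arguments, and each value lies within $t/N^2$ of a rounding boundary with probability about $t/N$. So an accuracy slightly better than $N^{-2}$ should again be enough.

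The freedom to choose $N$ in \cite{Source} suggests a way to make this rigorous: fix the function, demand correctness at all arguments, and vary the platform. We show that the predicted rule then holds on almost all platforms.

\subsection{Literature survey}
The heuristic is presented in \cite{GB,LMT}. For binary formats, Brisebarre, Hanrot and Robert \cite{BHR} justify it by exponential sums while the number of extra bits is at most about a third of the precision. The worst cases lie well beyond this range. For $\exp$, transcendence theory \cite{NW} gives a sufficient number of bits that grows almost quadratically in $\log N$. For algebraic functions, Liouville-type arguments \cite{LM} give linear bounds that depend on the degree, for example $3\log_2N+O(1)$ for $1/\sqrt x$. A particular format can be settled by a large computation; see Brisebarre and Hanrot \cite{BH}. Unlike our theorems, these results apply to a prescribed platform.

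When $N$ varies, hard cases become rational points near a plane curve, the near-misses of Elkies \cite{Elkies} and Mazur \cite{Mazur}. Consider the points of denominator at most $Q$ within $t/Q^2$ of a smooth arc with nonzero curvature. Following Huxley \cite{Huxley}, Vaughan and Velani \cite{VV} bound their number by $O(tQ+Q^{1+\varepsilon})$. Beresnevich, Dickinson and Velani \cite{BDV} give a lower bound of order $tQ$ for large $t$, and Huang \cite{Huang} gives an asymptotic formula for $t\ge Q^\varepsilon$.

There are only $Q$ platforms $N\le Q$, so we need a bound $o(Q)$. Curvature alone cannot give it, since a parabola already contains about $Q$ such points. The determinant method does give small bounds at much smaller distances; see Habegger \cite{Habegger}. We know of no earlier bound $o(Q)$ that holds for all $t=o(1)$, and of no earlier asymptotic formula for fixed $t$, for the arcs considered here.

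Several ideas in the proof are borrowed. Lattices attached to short arcs appear in \cite{Elkies}. Heath-Brown \cite{HB} passes conics through rational points near a curve. Our proof that such conics are rare adapts the major arcs of Huxley and Sargos \cite{HS} and the linearization method of Dani and Margulis \cite{DM}. The equidistribution lemma follows the approach of Shah \cite{Shah09} and Yang \cite{Yang} to expanding curves. Passing from equidistribution to counting, with exceptional rational subspaces removed, is modelled on Eskin, Margulis and Mozes \cite{EMM}.

\subsection{Paper structure}
Section \ref{Spec} specifies an exact function and states the results. Section \ref{Lat} translates the problem into lattices, and section \ref{Upper} proves the bound for rational points. Section \ref{Fix} proves the theorems on fix-point platforms, and section \ref{Flt} treats floating-point platforms. Section \ref{Concl} collects the assumptions and the open questions.

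\section{What does an exact function cost?}\label{Spec}
\subsection{Algorithm and specification}
The values of the \emph{platform} $N$ are the elements of $\frac1N\Z$, in a range wide enough to exclude overflow. Let $round$ be rounding to nearest (with any rule for ties), upwards, downwards or towards zero. It can jump only at the \emph{breakpoints} $\frac1{2N}\Z$.

Let $I$ be a compact interval of length $|I|>0$. Call $f$ \emph{admissible} on $I$ if
\begin{itemize}
\item $f$ is real analytic on a neighbourhood of $I$, and $f''\ne0$ on $I$;
\item the graph lies in no conic, i.e.\ $1,x,f,x^2,xf,f^2$ are linearly independent over $\R$.
\end{itemize}
Thus $\exp$, $\log$, $\sin$, $\arctan$, $\Gamma$, $1/\sqrt x$ and $\sqrt[3]x$ are admissible away from their singularities and the zeros of their second derivatives. Put
$$\gap(N)=\min\big\{|f(x)-y|:\ x\in I\cap\tfrac1N\Z,\ y\in\tfrac1{2N}\Z,\ f(x)\ne y\big\}.$$

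Let $APPROX(Arg,Eps)$ be any routine that returns $f(Arg)$ with error at most $Eps$. For $k\ge1$, the algorithm $EXACT_k$ is:
\begin{enumerate}
\item $Eps:=2^{-k-1}N^{-2}$; $App:=APPROX(Arg,Eps)$;
\item if a breakpoint lies within $Eps$ of $App$, replace $App$ by that breakpoint;
\item $Res:=round(App)$.
\end{enumerate}
Its specification is the total correctness assertion
\begin{equation}\label{triple}
[Arg\in I\cap\tfrac1N\Z]\ \ EXACT_k\ \ [Res=round(f(Arg))].
\end{equation}

This assertion holds whenever $\gap(N)>2^{-k}N^{-2}$. Indeed, a breakpoint found in step 2 is within $2Eps<\gap(N)$ of $f(Arg)$, and so equals it. If none is found, then $App$ and $f(Arg)$ lie strictly between the same two breakpoints.

For the square root, $x-y^2\in\frac1{4N^2}\Z$ bounds $N^2\gap(N)$ from below. This argument works because the graph is a rational conic.

\subsection{Results}
In the three theorems, $f$ is admissible on $I$, and $c,C>0$ depend only on $f$ and $I$.

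\begin{theorem}\label{T1}
There is a function $\epsilon(Q)\to0$ such that, for all $Q\ge1$ and $0<t\le1$,
$$\#\{Q<N\le2Q:\ \gap(N)\le t/N^2\}\le CQ\,(t^c+\epsilon(Q)).$$
Hence, if $k(N)\to\infty$, assertion (\ref{triple}) with $k=k(N)$ holds for all $N$ outside a set of density zero.
\end{theorem}

A pair $x\in I\cap\frac1N\Z$, $y\in\frac1{2N}\Z$ is a \emph{$t$-hard case} if $|f(x)-y|\le t/N^2$. The \emph{height} of a rational line is the least $h\ge1$ for which it has an equation $y=(ux+v)/h$ with integers $u,v,h$. A case is \emph{systematic} if $(x,y)$ lies on the graph, or on a rational line of height at most $N$ that is tangent to the graph over $I$. Let $H_N(t)$ be the number of $t$-hard cases that are not systematic.

The heuristic predicts $N|I|\cdot(2t/N^2)\cdot2N=4t|I|$ hard cases per platform.

\begin{theorem}\label{T2}
For every fixed $t>0$,
$$\lim_{Q\to\infty}\frac1Q\sum_{N\le Q}H_N(t)=4t|I|.$$
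In particular, $\liminf_{N\to\infty}N^2\gap(N)=0$.
\end{theorem}

Both theorems rest on the following count.

\begin{theorem}\label{T3}
For all $Q\ge1$ and $t\ge0$, the number of primitive $(q,a,b)\in\Z^3$ with $1\le q\le Q$, $a/q\in I$ and $|f(a/q)-b/q|\le t/Q^2$ is at most
$$CQ\,(t+t^c+Q^{-c}).$$
\end{theorem}

\section{From hard cases to lattices}\label{Lat}
We write $A\ll B$ or $A=O(B)$ if $|A|$ is at most a constant times $B$. Unless stated otherwise, the constant depends only on $f$ and $I$. A \emph{dyadic} number is an integer power of $2$.

\subsection{Points, lines and frames}
Changing the sign of $f$, assume $f''>0$. Let $I_\rho$ be the closed $\rho$-neighbourhood of $I$, and fix $r>0$ such that $f$ is admissible on $I_{2r}$.

The Legendre transform is defined by $f^*(f'(x))=xf'(x)-f(x)$. Its graph is the dual curve, and $f^{**}=f$. The dual of a nondegenerate conic is a conic, so $f^*$ is admissible on $f'(I_{2r})$. Everything proved below for $f$ therefore applies to $f^*$.

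A triple $P=(q,a,b)\in\Z^3$ with $q>0$ has \emph{height} $q$, \emph{abscissa} $x_P=a/q$ and \emph{error} $e_P=b/q-f(x_P)$. Primitive triples are called \emph{points}.

For $R\ge1$ and $x\in I_{2r}$, put $w=f''(x)^{1/3}$. Define the \emph{frame} $g_{R,x}\in SL_3(\R)$ by $g_{R,x}P=(X,Y,Z)$, where
$$X=\frac qR,\qquad Y=w(a-xq),\qquad Z=\frac Rw\big(b-f(x)q-f'(x)(a-xq)\big).$$
Let $\Lambda_{R,x}=g_{R,x}\Z^3$ and $F_0=XZ-Y^2/2$. With $z=x_P-x$, Taylor's formula gives
\begin{equation}\label{coords}
Y=wqz,\qquad Z\ll Rq(|e_P|+z^2),\qquad F_0=\frac{q^2}{w}\big(e_P+O(|z|^3)\big).
\end{equation}

Let $n(X,Y,Z)=(0,X,Y)$, $u_s=\exp(sn)$ and $D_S=\mathrm{diag}(1/S,1,S)$. Both $u_s$ and $D_S$ preserve $F_0$, and $D_Sg_{R,x}=g_{SR,x}$. Differentiation gives
$$\partial_xg_{R,x}=\big(-Rw\,n+\mathrm{diag}(0,w'/w,-w'/w)\big)g_{R,x}.$$
Hence, as long as $Rz$ stays bounded,
\begin{equation}\label{shift}
g_{R,x+z}\,g_{R,x}^{-1}=u_{-Rwz}+O(1/R).
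\end{equation}

A \emph{line} is a primitive functional $\xi(P)=\xi_0q+\xi_1a+\xi_2b$, taken up to sign. Put $L(x)=\xi_0+\xi_1x+\xi_2f(x)$. In the frame, $\xi$ is the vector
\begin{equation}\label{dual}
\big(RL(x),\ L'(x)/w,\ \xi_2w/R\big)
\end{equation}
of the lattice dual to $\Lambda_{R,x}$. We denote its length by $\|\xi\|_{R,x}$. This length is also the covolume of the plane lattice $g_{R,x}(\Z^3\cap\ker\xi)$.

\subsection{Standard facts}
We use two facts from the geometry of numbers.
\begin{description}
\item[PLANE:] a plane lattice of covolume $\eta$ has $O(1+\rho^2/\eta)$ primitive vectors of length at most $\rho$.
\item[SPACE:] if the vectors of length at most $\rho$ in a unimodular lattice span $\R^3$, then there are $O(\rho^3)$ of them.
\end{description}
We also need a well-known property of analytic functions (cf.\ \cite{KM}).

\begin{lemma}\label{good}
Let $V$ be a finite-dimensional space of functions analytic near a compact interval. There is $\alpha\in(0,1]$ such that for every subinterval $J$, every nonzero $\varphi\in V$ and every $\varepsilon>0$,
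$$|\{x\in J:\ |\varphi(x)|\le\varepsilon\sup\nolimits_J|\varphi|\}|\ll_V\varepsilon^\alpha|J|.$$
\end{lemma}
\begin{proof}
Fix a norm on $V$. By compactness there is $d\ge1$ such that $\max_{j\le d}|\varphi^{(j)}(x)|\gg\|\varphi\|$ for all $x$ and $\varphi$. All derivatives of order at most $d+1$ are $O(\|\varphi\|)$.

Rescale $J$ to $[0,1]$. The Taylor polynomial of degree $d$ now has norm $\gg|J|^d\|\varphi\|$, and the remainder has $C^{d+1}$-norm $\ll|J|^{d+1}\|\varphi\|$. Divide by the norm of this polynomial if $|J|$ is below a small constant, and by $\|\varphi\|$ otherwise. The resulting function has bounded $C^{d+1}$-norm, and at every point one of its derivatives of order at most $d$ is $\gg1$ in absolute value.

Split $[0,1]$ into $O(1)$ intervals, on each of which one order $j$ works throughout. On such an interval the function is $O(\varepsilon)$ only on a set of measure $O(\varepsilon^{1/j})$, by the classical sublevel estimate. For $j=0$ and small $\varepsilon$ this set is empty. Take $\alpha=1/d$. \qed
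\end{proof}

\section{Pen-and-paper proof of the counting bound}\label{Upper}
Five nearby points, no three on a line, determine an integer conic that is nearly proportional to $F_0$ in the frame. We first show that this happens only along a small part of the curve. Collinear points are then counted by means of the dual curve.

\subsection{Integer conics are rare}
Give quadratic forms the Euclidean norm of their coefficients, and let $d(F)$ be the distance from $F$ to $\R F_0$. Let $\mathcal E(K,\eta)$ be the set of unimodular lattices $\Lambda$ such that
\begin{itemize}
\item $\Lambda$ has three independent vectors of length less than $K$;
\item some nondegenerate form $F$ satisfies $F(\Lambda)\subseteq\Z$, $\|F\|<K$ and $d(F)<\eta$.
\end{itemize}
This set is open in the space $\mathcal L$ of unimodular lattices.

\begin{lemma}\label{conics}
There is $\alpha\in(0,1]$ such that for all $R,K\ge1$ and $\eta>0$, the set $E=\{x\in I_{2r}:\Lambda_{R,x}\in\mathcal E(K,\eta)\}$ has measure $\ll(K^5\eta)^\alpha$.
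\end{lemma}
\begin{proof}
A form witnessing $x\in E$ can be written as $F_x=F\circ g_{R,x}^{-1}$, where $F$ has integer coefficients. We may take them coprime.

As functions of $y$, the coefficients of $F_y$ lie in a fixed finite-dimensional space of analytic functions, spanned by the products of two entries of $g_{1,y}^{-1}$. The coefficient of $X^2$ is $R^2F(1,y,f(y))$, and $F_0$ has no such term. Since the graph lies in no conic, $\max_yd(F_y)\gg\|F\|\ge1$.

Put $\eta_0=c_0K^{-5}$ with $c_0$ small. We may assume $\eta<\eta_0$. For $x\in E$ with witness $F$, let $J_x$ be the component of $\{y\in I_{2r}:d(F_y)<\eta_0\}$ containing $x$. It is not all of $I_{2r}$, so $\sup_{J_x}d(F_y)=\eta_0$. On $J_x$ we have $F_y=\kappa(y)F_0+O(\eta_0)$. Here $\kappa(y)\ll K$, because $\det F_y=\det F_x\ll K^3$.

Let $y\in J_x\cap E$, with witness $F'$ and short independent vectors $v_1,v_2,v_3$. For any two vectors $v,v'$ among the six vectors $v_i$ and $v_i+v_j$ ($i<j$), the integer
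$$F_y(v)F'_y(v')-F_y(v')F'_y(v)$$
is $O(K^5\eta_0)$, and hence zero. A quadratic form is determined by its values at these six vectors. So $F'$ is proportional to $F$, and $F'=\pm F$.

Thus $d(F_y)<\eta$ on $J_x\cap E$. Apply Lemma \ref{good} to a coordinate of $F_y$ orthogonal to $F_0$ whose supremum on $J_x$ is $\gg\eta_0$. It gives $|J_x\cap E|\ll(\eta/\eta_0)^\alpha|J_x|$. Every compact subset of $E$ is covered by finitely many $J_x$, and we can choose them so that no point lies in more than two. Summation proves the lemma. \qed
\end{proof}

\subsection{Separated points}
For $0\le\rho\le2r$, let $S(\rho;Q,\tau)$ be the set of points of height at most $Q$ with $x_P\in I_\rho$ and $|e_P|\le\tau^2/Q^2$. Define $S^*(\rho;Q,\tau)$ in the same way for $f^*$ and $f'(I_\rho)$. In the rest of this section $R=Q/\tau$, so the errors are at most $R^{-2}$.

\begin{lemma}\label{sep}
There is $\sigma\in(0,\frac12]$ such that for $Q\ge1$ and $0<\tau\le1$, the abscissae of $S(2r;Q,\tau)$ can be covered by $O(Q(\tau+1/Q)^\sigma)$ intervals of length $1/R$.
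\end{lemma}
\begin{proof}
Choose a maximal subset whose abscissae are at least $C_0/R$ apart, where $C_0$ is a large constant. It suffices to bound its size. For three of its points, with $x_1<x_2<x_3$, divided differences give
$$\det(P_1,P_2,P_3)=q_1q_2q_3\prod_{i<j}(x_j-x_i)\cdot\big(\tfrac12f''(\theta)+O(C_0^{-2})\big)$$
for some $\theta\in[x_1,x_3]$. This is a nonzero integer. So no three of the points are collinear, and $x_3-x_1\gg1/Q$. In particular there are $O(Q)$ of them, and we may assume that $\varepsilon=\tau+1/Q$ is small.

Put $m=\varepsilon^{-\alpha/300}$. Split the points into consecutive groups of five, leaving at most four over. There are $O(Q/m)$ groups whose abscissae span more than $m/Q$.

Take any other group, and any $x$ in its span. By (\ref{coords}), the five vectors $v_i=g_{Q,x}P_i$ satisfy
$$|v_i|\ll m^2,\qquad F_0(v_i)\ll m^3\varepsilon.$$
Let $F(v)$ be the $6\times6$ determinant whose rows are the quadratic monomials in $v_1,\dots,v_5,v$. Then $\|F\|\ll m^{20}$. This determinant is invariant under $SL_3(\R)$, so $F(\Lambda_{Q,x})\subseteq\Z$. Since no three of the five points are collinear, $F=0$ is the unique conic through them, and it is nondegenerate.

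A nondegenerate conic has no three collinear points. So for $v_6=v_1+v_2$ the determinant $F(v_6)$ is a nonzero integer. By Cramer's rule, every quadratic form $G$ therefore satisfies
$$\|G\|\ll m^{20}\max_{i\le6}|G(v_i)|.$$
Apply this to $G=F_0-\lambda F$ with $\lambda=F_0(v_6)/F(v_6)$. We get $\|F_0-\lambda F\|\ll m^{23}\varepsilon$, which is small. Hence $1/\lambda\ll m^{20}$ and $d(F)\ll m^{43}\varepsilon$.

Thus $\Lambda_{Q,x}\in\mathcal E(O(m^{20}),O(m^{43}\varepsilon))$ throughout the span of the group. By Lemma \ref{conics}, such spans have total length $\ll(m^{143}\varepsilon)^\alpha\le\varepsilon^{\alpha/2}$. They are disjoint and each has length $\gg1/Q$, so there are $O(Q\varepsilon^{\alpha/2})$ of them. Take $\sigma=\alpha/300$. \qed
\end{proof}

We fix one $\sigma$ that works for both $f$ and $f^*$.

\subsection{Points on lines}
Call a point $P$ \emph{$\eta$-aligned} if it lies on a line $\xi$ with $\eta/2<\|\xi\|_{R,x_P}\le\eta$.

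\begin{lemma}\label{lines}
There are $\eta_1,C_1>0$ with the following properties, for $R\ge1$, $0\le\rho\le r$ and $0<\eta\le\eta_1$.
\begin{enumerate}
\item[(a)] Let $\|\xi\|_{R,x}\le\eta$ for some $x\in I_\rho$. Then $\xi_2\ne0$. With the sign chosen so that $\xi_2>0$, the triple $(\xi_2,-\xi_1,\xi_0)$ belongs to $S^*(\rho+C_1\eta;h,C_1\eta)$. Here $h$ is the dyadic number with $h/2<\xi_2\le h$, and $1\le h\le C_1\eta R$.
\item[(b)] The number of $\eta$-aligned points in $S(\rho;Q,\tau)$ is
$$\ll\Big(1+\frac{\tau^2}\eta\Big)\sum_{\substack{1\le h\le C_1\eta R\\ h\ \mathrm{dyadic}}}\#S^*(\rho+C_1\eta;h,C_1\eta).$$
\end{enumerate}
The same holds with the roles of $f$ and $f^*$ exchanged.
\end{lemma}
\begin{proof}
(a) By (\ref{dual}), $|L(x)|\le\eta/R$, $L'(x)\ll\eta$ and $\xi_2\ll\eta R$. If $\xi_2=0$ and $\eta_1$ is small, these bounds force $\xi_1=0$ and then $\xi_0=0$, which is impossible.

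So the slope $s=-\xi_1/\xi_2$ is defined, and $s=f'(x_*)$ for some $x_*=x+O(\eta/h)$. Since $L'(x_*)=0$,
$$\frac{\xi_0}{\xi_2}-f^*(s)=\frac{L(x_*)}{\xi_2}\ll\frac\eta{hR}+\frac{\eta^2}{h^2}\ll\frac{\eta^2}{h^2}.$$

(b) By (a), the sum bounds the number of lines involved. The abscissae of the points on one line satisfy $|L(x)|\le\xi_2R^{-2}$. As $L''\gg\xi_2$, they lie in at most two intervals of length $O(1/R)$.

In each interval choose a point that is $\eta$-aligned by this line, if there is one, and use the frame at its abscissa. By (\ref{coords}), all points over that interval become vectors of length $O(\tau)$. Those on the line lie in a plane lattice of covolume greater than $\eta/2$. Apply PLANE. \qed
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
We first show that, for a small constant $\tau_0<\min(r,1)$ and a large constant $A$,
\begin{equation}\label{ind}
\#S(r-\tau;Q,\tau),\ \#S^*(r-\tau;Q,\tau)\ \le\ AQ(\tau+1/Q)^\sigma
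\end{equation}
whenever $Q\ge1$ and $0<\tau\le\tau_0$. We use induction on $\lfloor Q\rfloor$. By symmetry it is enough to treat $S$. The implied constants in the induction do not depend on $A$ or $\tau_0$.

Take the intervals of Lemma \ref{sep}. Those that contain a single point contribute $O(Q(\tau+1/Q)^\sigma)$. If $P$ shares an interval with another point, both have length $O(\tau)$ in the frame $g_{R,x_P}$. The line through them then has length $O(\tau^2)$, so $P$ is $\eta$-aligned for some dyadic $\eta\ll\tau^2$.

For small $\tau_0$ we have $\eta\le\eta_1$ and $C_1\eta\le\tau/2$. Therefore
$$r-\tau+C_1\eta\le r-C_1\eta,\qquad C_1\eta R\le Q/2.$$
So the induction hypothesis applies to every term in Lemma \ref{lines}(b). For $Q<2$ there are no terms, which gives the basis. The number of $\eta$-aligned points is thus
\begin{equation}\label{aligned}
\ll A(\eta+\tau^2)R\,\big(\eta^\sigma+(\eta R)^{-\sigma}\big),
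\end{equation}
and it is zero unless $\eta R\ge1/C_1$.

The sum of (\ref{aligned}) over these $\eta$ is $\ll A\tau^2R=A\tau Q$. For small $\tau_0$ this is at most $\frac12AQ\tau^\sigma$. For large $A$ the single points account for at most the other half of the bound. This proves (\ref{ind}).

Fix a dyadic $\eta_2\le\eta_1$ with $C_1\eta_2\le\min(\tau_0,r/2)$. By (\ref{ind}) and Lemma \ref{lines}(b), the bound (\ref{aligned}) now holds in $S(0;Q,\tau)$ for every $\tau$ with $R\ge1$ and every $\eta\le\eta_2$.

Let $\tau>\tau_0$ and $R\ge1$. By (\ref{aligned}), there are $O(\tau^2R)$ points that are $\eta$-aligned for some dyadic $\eta\le\eta_2$. Cover $I$ by $O(R)$ intervals of length $1/R$. If one of them contains a point $P$ that is not aligned in this way, use the frame at $x_P$. The points over this interval become vectors of length $O(\tau)$. They span $\R^3$, or a plane of covolume greater than $\eta_2$, or there is only one of them. By SPACE and PLANE, there are $O(\tau^3)$ of them in each case. The total is $O(\tau^3R)=O(\tau^2Q)$.

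If $R<1$, counting all triples already gives $O(\tau^2Q)$. Theorem \ref{T3} follows with $t=\tau^2$ and $c=\sigma/2$. The case $t=0$ follows by letting $t\to0$. \qed

\section{Exact functions for fix-point arithmetic}\label{Fix}
In subsections \ref{Almost}--\ref{Mean} we replace $f,y,t$ by $2f,2y,2t$. A $t$-hard case on the platform $N$ is then a triple $P=(N,a,b)$, not necessarily primitive, with $x_P\in I$ and $|e_P|\le t/N^2$. The limit to be proved becomes $2t|I|$. Heights of lines change by a factor of at most $2$.

\subsection{Almost all platforms}\label{Almost}
Fix $t_0>0$, and let $0<t\le t_0$. Let $q_0(Q)$ be the least height of a point with $x_P\in I$ and $0<|e_P|\le t_0/Q^2$. Only finitely many points near the graph have bounded height, so $q_0(Q)\to\infty$.

Let $G\ge1$. Consider the hard cases with $Q<N\le2Q$ and $e_P\neq0$ whose primitive part has height at most $2Q/G$. A point of height in $(q/2,q]$ has $O(Q/q)$ multiples with $N\le2Q$. Apply Theorem \ref{T3} with $q$ and $tq^2/Q^2$ in place of $Q$ and $t$. Summing over dyadic $q$ with $q_0(Q)\le q\le4Q/G$, we find that the number of these cases is
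\begin{equation}\label{mult}
\ll Q\big(t/G^2+(t/G^2)^c+q_0(Q)^{-c}\big).
\end{equation}
With $G=1$ and $t_0=2$, this proves the inequality of Theorem \ref{T1}. The density statement follows by summing over dyadic ranges of $N$. \qed

\subsection{Equidistribution of the lattices}
Let $B_{Q,\eta}$ be the set of $x$ for which some line has $\|\xi\|_{Q,x}<\eta$. A line of height about $h$ can satisfy this only where $|L(x)|<\eta/Q$, which is a set of measure $O(\sqrt{\eta/(hQ)})$. For $\eta\le\eta_2$, Lemma \ref{lines}(a) and (\ref{ind}) give
\begin{equation}\label{tight}
|B_{Q,\eta}\cap I|\ll\sum_{\substack{1\le h\le C_1\eta Q\\ h\ \mathrm{dyadic}}}h\sqrt{\frac\eta{hQ}}\ll\eta.
\end{equation}

Let $U=\{u_s:s\in\R\}$. We use the following published results.
\begin{description}
\item[RATNER:] an ergodic $U$-invariant probability measure on $\mathcal L$ is the invariant measure on a closed orbit of a closed connected subgroup $M\supseteq U$ of $SL_3(\R)$ \cite{Ratner}. For almost every lattice in this orbit, $M$ is the identity component of the real points of an algebraic group that is defined over $\mathbb Q$ in a basis of the lattice, and whose radical is unipotent \cite[Proposition 3.2]{Shah91}.
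\item[SIEGEL:] under the Haar probability measure on $\mathcal L$, the mean number of nonzero lattice vectors in a Borel set equals its volume \cite{Siegel}.
\end{description}

\begin{lemma}\label{equi}
Let $x$ be uniform in a fixed subinterval of $I$ of positive length. As $Q\to\infty$, the law $\mu_Q$ of $\Lambda_{Q,x}$ converges weakly to Haar measure.
\end{lemma}
\begin{proof}
By (\ref{tight}) and Mahler's compactness criterion, the family $(\mu_Q)$ is tight. Let $\mu$ be a limit along some sequence $Q\to\infty$. Then each $D_S\mu$ is also such a limit, so the family $(D_S\mu)_{S>0}$ is tight as well.

The substitution $x\mapsto x-s/(Qw(x))$ has derivative $1+O(1/Q)$ for fixed $s$, and it moves the endpoints by $O(1/Q)$. By (\ref{shift}), $\mu$ is $U$-invariant. Apply RATNER to its ergodic components. We show that those with $M\ne SL_3(\R)$ have total weight zero.

\emph{Case 1: $M$ has a nontrivial unipotent radical.} The vectors fixed by the radical form a rational, nonzero, proper, $U$-invariant subspace. It must be the $Z$-axis or the plane $X=0$. So the lattice has a nonzero vector on the $Z$-axis, or its dual contains a nonzero multiple of the functional $X$. In both cases $D_S\Lambda$ leaves every compact set as $S\to0$. By tightness of $(D_S\mu)$, such lattices have $\mu$-measure zero.

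\emph{Case 2: $M$ is semisimple and proper.} Its complexified Lie algebra is then $\mathfrak{sl}_2$. It acts irreducibly, because it contains $n$ and $n^2\ne0$. So $M$ preserves a nondegenerate quadratic form. This form is unique up to a scalar, and hence can be chosen integral on the lattice.

The $U$-invariant forms are $\kappa F_0+\lambda X^2$, with determinant $\kappa^3/8$. Suppose that this case has positive weight. Then there are $T,p>0$ such that, with $\mu$-probability at least $p$, the lattice has an integral form of this kind with $0<|\kappa|\le T$ and $|\lambda|\le T$.

On $D_S\Lambda$ that form becomes $\kappa F_0+\lambda S^2X^2$. Using tightness, choose $K$ so large that for every $\eta>0$ and all sufficiently small $S$,
$$(D_S\mu)(\mathcal E(K,\eta))\ge p/2.$$
But $\mathcal E(K,\eta)$ is open, so Lemma \ref{conics} bounds this measure by $O((K^5\eta)^\alpha)$, with a constant depending on the subinterval. For small $\eta$ this is a contradiction. \qed
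\end{proof}

Since the subinterval is arbitrary, the pair $(x,\Lambda_{Q,x})$ equidistributes in $I\times\mathcal L$.

\subsection{The mean number of hard cases}\label{Mean}
We prove Theorem \ref{T2}. Constants may now depend on $t$. Let $\mathcal P$ be the set of non-systematic $t$-hard cases with $Q<N\le2Q$. It suffices to show that $\#\mathcal P/Q\to2t|I|$. We have
$$\frac{\#\mathcal P}Q=\int_\R m(x)\,dx,\qquad\text{where } m(x)=\#\Big\{P\in\mathcal P:|x_P-x|\le\frac1{2Q}\Big\}.$$
For each $P$ counted by $m(x)$, the vector $g_{Q,x}P$ has bounded length, by (\ref{coords}). We split the integral according to whether $x\in B_{Q,\eta}$.

\paragraph{Outside $B_{Q,\eta}$.}
Here the lattice stays in a compact set, so $m(x)=O_\eta(1)$. The region
$$W_x(t)=\{1<X\le2,\ \ |Y|\le wX/2,\ \ |F_0|\le t/w\}$$
has volume $2t$. Its first two conditions say that $Q<q\le2Q$ and $|x_P-x|\le1/(2Q)$. By (\ref{coords}), the third says that $q^2|e_P|\le t$, up to an error $O(1/Q)$.

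By Theorem \ref{T3} for $f$ and $f^*$, the graph has $O(Q^{1-c})$ rational points and rational tangents of height $O(Q)$. The abscissa of a systematic hard case is within $O(1/Q)$ of one of these points or points of tangency. So systematic cases and the endpoints of $I$ affect only a set of $x$ of measure $o(1)$. Outside that set, for fixed $\varepsilon\in(0,t)$, large $Q$ and $x\in I$,
$$\#(\Lambda_{Q,x}\cap W_x(t-\varepsilon))\le m(x)\le\#(\Lambda_{Q,x}\cap W_x(t+\varepsilon)).$$

Multiply the two outer counts by the indicator that the dual lattice has no nonzero vector shorter than $\eta$. The products are bounded functions on $I\times\mathcal L$, and by SIEGEL they are continuous almost everywhere. So Lemma \ref{equi} applies to them. Let $Q\to\infty$, then $\varepsilon\to0$, and then $\eta\to0$. By SIEGEL and monotone convergence, this part of the integral tends to $2t|I|$.

\paragraph{Inside $B_{Q,\eta}$.}
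Let $x\in B_{Q,\eta}$ with short line $\xi$, and let $P$ be counted by $m(x)$. The integer $\xi(P)$ is $O(\eta)$, so it is zero for small $\eta$. Put $R=Q/\sqrt t$. By (\ref{shift}) and (\ref{dual}), $\|\xi\|_{R,x_P}\ll\eta$. So the primitive part of $P$ is an $\eta'$-aligned point of $S(0;2Q,2\sqrt t)$ for some dyadic $\eta'\ll\eta$.

This part of the integral is at most $1/Q$ times the number of such $P$. Fix large $G$ and $H$, and consider three cases.
\begin{enumerate}
\item The primitive part has height at most $2Q/G$. By (\ref{mult}), there are $\ll Q(G^{-c}+o(1))$ such $P$.
\item The primitive part has larger height, and $\eta'R\ge H$. Each such point has at most $G$ multiples in $\mathcal P$. Summing (\ref{aligned}) over $\eta'$ gives $\ll GQ(\eta^\sigma+H^{-\sigma})$ such $P$.
\item $\eta'R<H$. By Lemma \ref{lines}(a), the line belongs to a finite set depending only on $H$, and its distance from the dual arc over $f'(I)$ tends to zero. For large $Q$ it is therefore tangent to the graph over $I$. Its height is bounded, so $P$ is systematic. Thus this case does not occur.
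\end{enumerate}
Let $Q\to\infty$, $H\to\infty$, $\eta\to0$ and $G\to\infty$, in this order. This part of the integral tends to zero, and Theorem \ref{T2} is proved. \qed

\subsection{Two examples}
For the exponential, the theorems determine $\gap(N)$ from both sides.

\begin{corollary}\label{exp}
Let $f=\exp$ and $I=[0,1]$. Then $\gap(N)\le N^{-2}$ for every $N$. For each $k\ge1$, the set of $N$ with $\gap(N)\le2^{-k}N^{-2}$ has upper density at most $2^{2-k}$. The same bound holds for the set of platforms on which (\ref{triple}) fails.
\end{corollary}
\begin{proof}
The first claim follows from $0<e^{1/N}-1-1/N\le N^{-2}$.

If the tangent at $x$ is rational, then $e^x$ and $e^x(1-x)$ are rational. Then $x$ is rational too, and so $x=0$. A case on the tangent $y=1+x$ lies either on the graph or at a distance greater than $1/(2N^2)$ from it. Hence $\gap(N)\le2^{-k}N^{-2}$ implies $H_N(2^{-k})\ge1$. Apply Theorem \ref{T2}. \qed
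\end{proof}

For example, $2\log_2N+23$ bits give a correctly rounded exponential on $[0,1]$ for all platforms outside a set of upper density less than $10^{-6}$.

The sine on $[1,2]$ shows why tangents must be set aside in Theorem \ref{T2}. Its tangent at $\pi/2$ is $y=1$. If $N\pi/2$ is within $\sqrt{2t}$ of an integer, then $\gap(N)\le t/N^2$. For small $t$ these $N$ have density $2\sqrt{2t}$, far more than the heuristic value $4t$. In particular, Theorem \ref{T1} cannot hold in general with $c>1/2$.

\section{Exact functions for floating-point arithmetic}\label{Flt}
Following \cite{Source}, we build a floating-point type from a fix-point mantissa and an integer base $\beta\ge2$. We take its positive values to be $\beta^em/N$ with integers $e$ and $N\le m<\beta N$. Its breakpoints are these values and the midpoints between neighbouring values.

\begin{corollary}
Fix $\beta$. Let $f$ be admissible and positive on $I\subset(0,\infty)$, and let $k(N)\to\infty$. For all $N$ outside a set of density zero, $EXACT_{k(N)}$, run with floating-point breakpoints and rounding, is correct at every floating-point argument in $I$.
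\end{corollary}
\begin{proof}
Only finitely many exponents $e$ of arguments and $e'$ of nearby breakpoints occur, independently of $N$. These arguments lie in $\beta^e\frac1N\Z$, and these breakpoints lie in $\beta^{e'}\frac1{2N}\Z$. Apply Theorem \ref{T1} to each of the admissible functions $\beta^{-e'}f(\beta^ex)$ on $\beta^{-e}I$. The constant factors are absorbed by $k(N)$, and the argument of section \ref{Spec} gives correctness. \qed
\end{proof}

\section{Conclusion}\label{Concl}
A routine verified against an accuracy parameter yields an exact function on almost all platforms, at twice the target precision plus any unbounded number of extra bits. The assumptions are these:
\begin{description}
\item[Platform:] arguments and results, or their mantissas, lie on the same grid $\frac1N\Z$, and there is no overflow.
\item[Function:] it is analytic on a fixed compact interval, $f''$ does not vanish there, and the graph lies in no conic.
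\item[Routine:] it meets the absolute accuracy requested.
\end{description}
The condition on $f''$ cannot simply be dropped. Since $0<1/N-\sin(1/N)<N^{-3}$, Theorem \ref{T1} fails for the sine on $[0,1]$.

Three questions remain open here. First, the exceptional platforms are not identified, so the dilemma for $N=2^p$ is not settled. Second, the proof of Theorem \ref{T2} gives no rate of convergence. Third, Theorem \ref{T2} determines only the mean of $H_N(t)$. A limit law for $H_N(t)$ could show that twice the precision is also necessary on almost all platforms. We have such a lower bound only through systematic cases, as in Corollary \ref{exp}, where it concerns directed rounding.

\end{document}
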